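# Solving Smooth Vector Convex Inequalities over Any Proper Cone with a Nearly Optimal Number of Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the inequality $F(x)\preceq 0$ on a closed convex subset of a Hilbert space. The map $F$ takes values in $\mathbb R^m$ and is convex with respect to an arbitrary closed, convex, pointed cone with nonempty interior. Its normalized scalarizations are assumed to have $L$-Lipschitz gradients. An oracle call returns one value of $F$ and the gradient of one scalarization. Given $L$ and a bound $R$ on the initial distance to the solution set, we find an $\varepsilon$-solution deterministically with $O(\sqrt{LR^2/\varepsilon}+m\ln^5(8m))$ calls. The constant is absolute, so it does not depend on the cone, and no constraint qualification is needed. For deterministic methods in infinite dimension, this is optimal for every such cone, except for the logarithm in the second term. As $\varepsilon\to0$, the outputs converge strongly to the solution nearest to the starting point. Only oracle calls are counted: the auxiliary convex problems are solved exactly and may be expensive.

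**Keywords** Vector convex functions · Scalarization · Oracle complexity · Projection methods · Optimal design

## 1 Introduction

We present an algorithm for the vector convex inequality $F(x)\preceq0$, $x\in C$. Here $C$ is a closed convex subset of a Hilbert space, and the order of $\mathbb R^m$ is induced by a proper cone $K$. For the Pareto cone this is a list of $m$ scalar inequalities. Other cones encode infinitely many scalar inequalities, as in nonlinear semidefinite and second-order cone constraints, and in robust constraints that depend affinely on a parameter.

Robinson [1] solved such problems by projecting onto the linearized inequality. Bello Cruz and Lucambio Pérez [2] added one halfspace to that projection, in the manner of Haugazeau [3], and proved strong convergence to the nearest solution. Both methods use a whole vector subgradient at each iteration. In [2], this use of the vector structure is set against the weighting method, whose weights are not known in advance. It is then natural to ask how much a method loses if it may differentiate only one weighted sum $\langle w,F\rangle$ at a time, and whether the loss depends on the geometry of $K$.

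We answer this question for smooth $F$, up to a logarithmic factor. Suppose that the normalized weighted sums have $L$-Lipschitz gradients and that a solution lies within distance $R$ of the starting point, with $L$ and $R$ known. Put $N=\sqrt{LR^2/\varepsilon}$. Let one oracle call return $F(x)$ and one gradient $\nabla\langle w,F\rangle(x)$, so that a whole derivative costs $m$ calls. Theorem 4.1 shows that
$$O\big(N+m\ln^5(8m)\big)$$
calls give an $\varepsilon$-solution, uniformly over all proper cones. Theorem 4.2 shows that, for each proper cone, a deterministic method needs at least $\max\{N/\sqrt8,\,m/2\}-1$ calls in infinite dimension. Thus a smooth vector inequality costs as much as one scalar inequality, plus the equivalent of polylogarithmically many whole derivatives.

Accelerated methods that evaluate $O(N)$ whole derivatives are known for finite maxima [4, Sect. 2.3], for scalar constraints [5], and for general sets of weights [6, 7]. In our model they make $O(mN)$ calls. Primal–dual methods such as [8] make $O(1/\varepsilon)$ calls, with a constant that depends on the size of $F'$. For $m$ scalar constraints, Xu [9] obtained the order $m\varepsilon^{-1/2}$, up to logarithms, by cutting planes in the multipliers. Fomin and Gasnikov [10] recently obtained the order $(m+\sqrt{m\kappa})\ln(1/\varepsilon)$ for saddle problems with one block of dimension $m$ and one strongly convex block of condition number $\kappa$. Since $\kappa$ plays the role of $N^2$, this corresponds to $m+\sqrt m\,N$. We remove the factor $\sqrt m$, relying on the linearity of our problem in the weight. Finally, Karmarkar, O'Carroll and Sidford [11] solved normalized matrix games, where $F$ is affine and the weights lie in a simplex, with $\tilde O(\varepsilon^{-2/3})$ matrix–vector products.

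For a general cone, the weights have no distinguished coordinates in which to measure how fast $F'$ changes. We therefore replace a weight by the second moment matrix of a distribution of weights, and regularize by the logarithm of its determinant. The decrease of the regularized value then controls two things: the motion of the moment matrix, and the change of $F'$ in the Hilbert–Schmidt norm which that matrix defines. This allows a model of $F'$ to be maintained by corrections of small total rank.

Several ingredients are borrowed. The determinant criterion comes from optimal design [12], and it was used as a regularizer for bandit problems in [13]. The combination of acceleration with projections of a fixed center follows [14], and the pull toward an anchor point follows [15]. Splitting an unknown matrix along a dyadic path, and correcting its model only after a failed step, are ideas of [11]. The corrections themselves are secant updates [16].

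## 2 Preliminary

Throughout, $\mathcal H$ is a real Hilbert space, $C\subseteq\mathcal H$ is closed and convex, and $x^0\in C$. We write $B[x,r]$ for a closed ball and $P_A$ for the projection onto a closed convex set $A$. The cone $K\subset\mathbb R^m$ is *proper*, that is, closed, convex, pointed and with nonempty interior. The relation $u\preceq v$ means $v-u\in K$, and $K^*$ is the positive dual cone. Fix $e\in\operatorname{int}K$ and put
$$W:=\{w\in K^*:\langle w,e\rangle=1\}.$$
This set is compact and convex, generates $K^*$, and spans $\mathbb R^m$.

Given $F:\mathcal H\to\mathbb R^m$, our problem is to
$$\text{find } x\in C \text{ such that } F(x)\preceq0. \tag{1}$$
Its solution set is $S^*$, and $\rho:=\operatorname{dist}(x^0,S^*)$, with $\rho=+\infty$ if $S^*=\emptyset$. Put $f_w:=\langle w,F\rangle$ and $\varphi:=\max_{w\in W}f_w$. Then $F(x)\preceq\varepsilon e$ if and only if $\varphi(x)\le\varepsilon$. A point of $C$ with this property is an *$\varepsilon$-solution*. Our standing hypothesis is the following.

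**(H)** $F$ is differentiable and, for every $w\in W$, the function $f_w$ is convex and $\nabla f_w$ is $L$-Lipschitz on $\mathcal H$, where $L>0$.

The convexity of all the $f_w$ is the same as the $K$-convexity of $F$. Put $\beta_w(x,y):=f_w(x)-f_w(y)-\langle\nabla f_w(y),x-y\rangle$. By [17, Theorem 18.15],
$$\frac1{2L}\|\nabla f_w(x)-\nabla f_w(y)\|^2\le\beta_w(x,y)\le\frac L2\|x-y\|^2\qquad(w\in W). \tag{2}$$

An *oracle call* at $(x,w)\in\mathcal H\times W$ returns $F(x)$ and $\nabla f_w(x)=F'(x)^*w$. The data $C$, $K$ and $e$ are known. The operator $F'(x)$ can be obtained with $m$ calls. Since $\mathbb R^m=K^*-K^*$, the operator $TF'(x)$ can be obtained with $2k$ calls whenever $T$ is a known matrix of rank $k$.

We will use the fact that a continuous convex–concave function on a product of nonempty, bounded, closed, convex subsets of Hilbert spaces has a saddle point [18, Chap. VI, Proposition 2.1].

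Let $G$ be a compact set with $\operatorname{conv}G=W$, for instance $G=W$, and define the compact convex set of matrices
$$\mathcal Q:=\operatorname{conv}\{ww^{\mathsf T}:w\in G\}.$$
If $Q=\sum_i\nu_iw_iw_i^{\mathsf T}$ is a convex combination of this kind, then $Qe=\sum_i\nu_iw_i$. Hence $Q\mapsto Qe$ maps $\mathcal Q$ onto $W$, and $e^{\mathsf T}Qe=1$. For $h\in\mathbb R^m$ and a bounded linear operator $E:\mathcal H\to\mathbb R^m$, put
$$\|h\|_Q^2:=h^{\mathsf T}Qh,\qquad \|E\|_Q^2:=\operatorname{tr}(QEE^*).$$
Thus $\|E\|_Q$ is the Hilbert–Schmidt norm of $Q^{1/2}E$, and $\|Eu\|_Q\le\|E\|_Q\|u\|$.

**Lemma 2.1** *Let $Q\in\mathcal Q$, $w=Qe$ and $x,y\in\mathcal H$. Then $\|F'(x)-F'(y)\|_Q^2$ is bounded above by each of*
$$L^2\|x-y\|^2,\qquad 2L\beta_w(x,y),\qquad 4L\Big[f_w(x)+f_w(y)-2f_w\Big(\frac{x+y}2\Big)\Big].$$

*Proof* With $Q=\sum_i\nu_iw_iw_i^{\mathsf T}$, the quantity to be bounded equals $\sum_i\nu_i\|\nabla f_{w_i}(x)-\nabla f_{w_i}(y)\|^2$. The three bounds are affine in $w$, so it suffices to treat $Q=ww^{\mathsf T}$. The first bound is then (H), and the second is (2). If $c$ is the midpoint of $x$ and $y$, the bracket equals $\beta_w(x,c)+\beta_w(y,c)$. By (2), this is at least $\|\nabla f_w(x)-\nabla f_w(y)\|^2/(4L)$. □

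For positive definite matrices $P$ and $Q$, define
$$D(Q,P):=\operatorname{tr}(P^{-1}Q)-m-\ln\det(P^{-1}Q).$$
This function is nonnegative, and convex in $Q$.

**Lemma 2.2** *Let $P,Q\in\mathcal Q$ be positive definite, let $D(Q,P)\le s^2$ with $s\ge0$, and let $b\ge1$. Then:*

(i) *$(1-s)\|h\|_P\le\|h\|_Q\le(1+s)\|h\|_P$ for all $h$;*

(ii) *$|\langle(Q-P)e,h\rangle|\le s(2+s)\|h\|_P$ for all $h$;*

(iii) *there is a matrix $T$, depending only on $P$, $Q$ and $b$, such that $\operatorname{rank}(I-T)\le b^2s^2$ and $\|Th\|_Q\le(1+1/b)\|h\|_P$ for all $h$.*

*Proof* Take a basis $h_1,\dots,h_m$ that is orthonormal for $P$ and orthogonal for $Q$, and put $\lambda_i=\|h_i\|_Q^2$. Since $\ln\lambda\le2(\sqrt\lambda-1)$,
$$s^2\ge\sum_i(\lambda_i-1-\ln\lambda_i)\ge\sum_i\big(\sqrt{\lambda_i}-1\big)^2 .$$
This gives (i), and also $|\lambda_i-1|\le s(2+s)$. Then (ii) follows from the Cauchy–Schwarz inequality in this basis, because $\|e\|_P=1$. For (iii), put $Th_i=h_i$ if $\sqrt{\lambda_i}\le1+1/b$, and $Th_i=0$ otherwise. The second case occurs for at most $b^2s^2$ indices. □

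Next we regularize $\varphi$. Let $Q_0$ maximize the determinant over $\mathcal Q$. It is positive definite, because $G$ spans $\mathbb R^m$. Given $\mu>0$ and $\gamma\in(0,1)$, define, for $Q\in\mathcal Q$,
$$\tilde Q:=(1-\gamma)Q+\gamma Q_0\in\mathcal Q,\qquad g(x,Q):=\langle Qe,F(x)\rangle+\mu\ln\frac{\det\tilde Q}{\det Q_0}.$$
The function $g$ is convex in $x$ and concave in $Q$. Since $\gamma^m\det Q_0\le\det\tilde Q\le\det Q_0$,
$$f_{Qe}(x)-\mu m\ln(1/\gamma)\le g(x,Q)\le f_{Qe}(x). \tag{3}$$

For a finite nonempty set $X\subset\mathcal H$, choose a saddle point $(\lambda,Q_X)$ of $\sum_{x\in X}\lambda_xg(x,Q)$, minimized over probability vectors $\lambda$ and maximized over $Q\in\mathcal Q$. Denote the saddle value by $\psi(X)$, and put $x_X:=\sum_{x\in X}\lambda_xx$. These objects depend on $F$ only through its values on $X$.

**Lemma 2.3** *The following statements hold.*

(i) *$g(x,Q_X)\ge\psi(X)$ for all $x\in X$.*

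(ii) *$g(x_X,Q)\le\psi(X)$ for all $Q\in\mathcal Q$.*

(iii) *If $X\subseteq X'$, then $\mu D(\tilde Q_{X'},\tilde Q_X)\le\psi(X)-\psi(X')$.*

*Proof* Statements (i) and (ii) follow from the saddle inequalities and the convexity of $g(\cdot,Q)$. Put $\theta(Q):=\sum_{x\in X}\lambda_xg(x,Q)$. This is an affine function plus $\mu\ln\det\tilde Q$, and $Q_X$ maximizes it over $\mathcal Q$. Hence, for $Q\in\mathcal Q$,
$$\theta(Q)=\theta(Q_X)+\theta'(Q_X)(Q-Q_X)-\mu D(\tilde Q,\tilde Q_X)\le\psi(X)-\mu D(\tilde Q,\tilde Q_X).$$
Statement (i), applied to $X'$, gives $\theta(Q_{X'})\ge\psi(X')$. This proves (iii). □

## 3 The Scalarized Algorithm

The inputs are $L$, a radius $R>0$ and a tolerance $\varepsilon\in(0,LR^2]$. Put
$$N:=\sqrt{LR^2/\varepsilon},\qquad\gamma:=(8mN)^{-4},\qquad n:=\lceil4m\ln(1/\gamma)\rceil,\qquad b:=\lceil\log_2n\rceil .$$
The algorithm runs in stages. Each stage halves an upper bound $\Delta$ on the violation, where $\varepsilon<\Delta\le LR^2$, and uses the parameters
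$$\mu:=\frac\Delta n,\quad\alpha:=\frac1{n+35N(\varepsilon/\Delta)^{1/4}},\quad\tau:=\frac{\alpha n}{24},\quad r:=R\sqrt\alpha,\quad t:=\frac1{3b}\sqrt{\frac\mu L}.$$
They satisfy $\tau\le1/24$, $\alpha\le1/35$ and
$$\mu m\ln\frac1\gamma\le\frac\Delta4,\qquad16\gamma LR^2\le\mu,\qquad r\le RN^{-1/4},\qquad3\tau\mu+145L\alpha^2r^2\le\frac{\alpha\Delta}4. \tag{4}$$
The first inequality follows from the definition of $n$. For the second, $n\le17m\ln(8mN)\le136m^2N$ gives $16\gamma nN^2\le1$. For the third, $\Delta\le LR^2$ gives $\alpha\le N^{-1/2}/35$. For the last, $3\tau\mu=\alpha\Delta/8$, while $\Delta>\varepsilon$ gives $\alpha^2LR^2\le\Delta/35^2$.

For an integer $j\ge1$, let $\pi(j)$ be $j$ minus the largest power of two dividing $j$. Let $\Pi(j)$ be the set of positive terms of the sequence $j,\pi(j),\pi(\pi(j)),\dots$, which ends at $0$. Put $\Pi(0):=\emptyset$.

**Algorithm B**

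*Initialization step.* Compute $F'(x^0)$ and put $H_0:=\{x:F(x^0)+F'(x^0)(x-x^0)\preceq0\}$. If $C\cap H_0$ does not meet $B[x^0,R]$, stop and report that $\rho>R$. Otherwise put $\hat x:=P_{C\cap H_0}(x^0)$ and $\Delta:=LR^2/2$.

*Iterative step.* If $\Delta\le\varepsilon$, return $x_\varepsilon:=\hat x$. Otherwise replace $\hat x$ by the output of the stage below, halve $\Delta$, and repeat.

**Stage.** Put $X:=\{\hat x\}$, $z:=x^0$ and $j:=0$. The map $F$ is evaluated at every point that enters $X$. The test $\psi(X)\le\Delta/4$ is made now and after every change of $X$. As soon as it succeeds, the stage ends with output $x_X$.

*Step 1 (opening epoch $j$).* Put $a^j:=x_X$ and $\psi_j:=\psi(X)$. If $j\ge1$, add $(a^j+a^{\pi(j)})/2$ to $X$. Then put $P_j:=\tilde Q_X$ and $\psi_j':=\psi(X)$. Write $J_j:=F'(a^j)$.

If $j=0$, compute $J_0$. If $j\ge1$, let $T_j$ be the matrix of Lemma 2.2(iii) for $P=P_{\pi(j)}$ and $Q=P_j$, compute $(I-T_j)J_{\pi(j)}$, and initialize an operator $A_j:\mathcal H\to\mathbb R^m$ at zero. The models of the derivatives are always formed from the current operators $A_l$ by
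$$B_0:=J_0,\qquad B_l:=A_l+(I-T_l)J_{\pi(l)}+T_lB_{\pi(l)}\quad(1\le l\le j). \tag{5}$$

*Step 2 (choice of the weight).* If $\psi(X)\le\psi_j-\mu$, increase $j$ by one and go to Step 1. Otherwise put
$$P:=Q_X,\qquad p:=Pe,\qquad y:=(1-\alpha-\tau)x_X+\tau a^j+\alpha z,$$
and call the oracle at $(y,p)$. Find a saddle point $(d,Q)$ of
$$M(d',Q'):=g(y,Q')+\alpha\langle\nabla f_p(y),d'\rangle+\alpha\langle Q'e-p,B_jd'\rangle,$$
minimized over $\mathcal D$ and maximized over $\mathcal T$, where
$$\mathcal D:=\{d':z+d'\in C,\ \|d'\|\le r\},\qquad\mathcal T:=\{Q'\in\mathcal Q:D(\tilde Q',\tilde P)\le\tau\}.$$
Put $w:=Qe$ and $X^+:=X\cup\{y+\alpha d\}$, and evaluate $F(y+\alpha d)$.

*Step 3 (projection).* Call the oracle at $(y,w)$ and put
$$H:=\{u:f_w(y)+\langle\nabla f_w(y),u-y\rangle\le0\},\qquad Z:=\{u:\langle u-z,x^0-z\rangle\le0\}.$$
If $C\cap H\cap Z$ does not meet $B[x^0,R]$, stop the algorithm and report that $\rho>R$. Otherwise put $z^+:=P_{C\cap H\cap Z}(x^0)$.

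*Step 4 (correction).* Call the iteration *null* if $\|z^+-z\|\le r$ and $\psi(X^+)\ge\psi(X)-\tau\mu$. In that case, take an orthonormal basis of $U:=\operatorname{span}\{d,z^+-z\}$. For each basis vector $u$ and each $l\in\Pi(j)$, redefine
$$A_lu:=\frac{F(a^l+tu)-F(a^l)}t-\frac{F(a^{\pi(l)}+tu)-F(a^{\pi(l)})}t, \tag{6}$$
leaving $A_l$ unchanged on $U^\perp$. In all cases, replace $(X,z)$ by $(X^+,z^+)$ and go to Step 2.

An *iteration* is one pass from the definition of $y$ to the end of Step 4. The sets $\mathcal D$ and $\mathcal T$ are bounded, closed and convex, and contain $0$ and $P$, respectively. Hence the saddle point exists, and every step is well defined. The initialization is the first iteration of the method of [2]. Step 3 is its projection step, with a single scalar cut in place of the vector cut.

## 4 Convergence Analysis

We first locate the points generated by the algorithm.

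**Lemma 4.1** *Every report that $\rho>R$ is correct. The points $z$ satisfy $\|z-x^0\|\le\min\{\rho,R\}$. The points $\hat x$, $x_X$, $a^j$, $y$ and the elements of $X$ all lie in*
$$C_1:=C\cap B\big[x^0,\min\{\rho,R\}+RN^{-1/4}\big].$$

*Proof* By convexity, $S^*\subseteq H_0$ and $S^*\subseteq H$. At the start of a stage, $Z=\mathcal H$. If $S^*\subseteq Z$, then $z^+$ is the projection of $x^0$ onto a closed convex set containing $S^*$. Hence $\langle u-z^+,x^0-z^+\rangle\le0$ for all $u\in S^*$. By induction, $S^*\subseteq C\cap H\cap Z$ in every iteration. This proves the first two claims, and the initial $\hat x$ satisfies the same bound as $z$.

By (4), $z+d\in C_1$. Every other point in the statement is a convex combination of points already in $C_1$. In particular, $y+\alpha d=(1-\alpha-\tau)x_X+\tau a^j+\alpha(z+d)$. □

The diameter of $C_1$ is at most $4R$. The first bound of Lemma 2.1, applied to $Q_0$, together with (4) therefore gives
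$$\|F'(x)-F'(y)\|_{\tilde Q}^2\le\|F'(x)-F'(y)\|_Q^2+L\mu\qquad(x,y\in C_1,\ Q\in\mathcal Q). \tag{7}$$

The following proposition justifies the test that ends a stage.

**Proposition 4.1** *At each execution of the iterative step, $\varphi(\hat x)\le\Delta$. During a stage, $\psi(X)$ is nonincreasing and at most $\Delta$.*

*Proof* Initially $\hat x\in H_0$, so (2) gives $\varphi(\hat x)\le L\|\hat x-x^0\|^2/2\le\Delta$. Suppose that a stage ends with $\psi(X)\le\Delta/4$. Given $w\in W$, choose $Q\in\mathcal Q$ with $Qe=w$. By (3), (4) and Lemma 2.3(ii),
$$f_w(x_X)\le g(x_X,Q)+\Delta/4\le\Delta/2.$$
This proves the first claim. The second follows from $\psi(\{\hat x\})\le\varphi(\hat x)$ and Lemma 2.3(iii). □

Lemmas 4.2–4.5 concern a fixed stage. An epoch counts as opened only if its Step 1 is completed, so that $\psi_j'>\Delta/4$. For an opened epoch $j\ge1$, put
$$\sigma_j:=(\psi_{\pi(j)}-\psi_j')/\mu .$$
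This one number bounds both the change of the metric and the change of the derivative.

**Lemma 4.2** *Every opened epoch satisfies $j<n$ and $|\Pi(j)|\le b$. For $j\ge1$,*
$$\operatorname{rank}(I-T_j)\le b^2\sigma_j,\qquad\|J_j-J_{\pi(j)}\|_{P_j}^2\le9L\mu\sigma_j .$$
*Moreover, $\sum_j\sigma_j\le bn$, where the sum is over the opened epochs $j\ge1$.*

*Proof* Step 2 ensures that $\psi_{j+1}\le\psi_j-\mu$. Hence $\sigma_j\ge1$ and $\Delta/4<\psi_j\le\Delta-j\mu$, so $j<n\le2^b$. The size of $\Pi(j)$ is the number of ones in the binary expansion of $j$, which is at most $b$.

Put $i=\pi(j)$. Lemma 2.3(iii) gives $D(P_j,P_i)\le(\psi_i'-\psi_j')/\mu\le\sigma_j$, and the rank bound follows from Lemma 2.2(iii).

Let $c$ be the midpoint added in Step 1, and let $Q=Q_X$ just after this addition, so that $P_j=\tilde Q$. With $w=Qe$, Lemma 2.3(i)–(ii) gives
$$f_w(a^j)+f_w(a^i)-2f_w(c)=g(a^j,Q)+g(a^i,Q)-2g(c,Q)\le\psi_j+\psi_i-2\psi_j'\le2\mu\sigma_j .$$
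By Lemma 2.1 and (7), $\|J_j-J_i\|_{P_j}^2\le8L\mu\sigma_j+L\mu\le9L\mu\sigma_j$.

Finally, group the indices according to the largest power of two that divides them. There are at most $b$ groups. If $j<k$ lie in the same group, then $j<\pi(k)$, and so $\psi_{\pi(k)}\le\psi_j'$. Within one group, the intervals $[\psi_j',\psi_{\pi(j)}]\subseteq[\Delta/4,\Delta]$ thus have disjoint interiors. Each group therefore contributes at most $\Delta/\mu=n$ to the sum. □

We now show that an iteration without progress exposes an error of the model.

**Lemma 4.3** *In a null iteration of epoch $j$, before the correction, there is a unit vector $u\in U$ with $\|(J_j-B_j)u\|_{P_j}^2>L\mu$.*

*Proof* Write $\psi=\psi(X)$, $d^+=z^+-z$, $Q^+=Q_{X^+}$ and $\beta=\beta_w(a^j,y)$. Since the iteration was started, $\psi>\Delta/4$ and $\psi>\psi_j-\mu$. Since it is null, $d^+\in\mathcal D$ and, by Lemma 2.3(iii), $Q^+\in\mathcal T$. Suppose that the claim fails. Then
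$$\|(J_j-B_j)d'\|_{P_j}\le r\sqrt{L\mu}\qquad\text{for }d'\in\{d,d^+\}.$$

We compare $M$ with the exact linearization
$$M^*(d',Q'):=g(y,Q')+\alpha\langle Q'e,F'(y)d'\rangle=M(d',Q')+\alpha\langle Q'e-p,(F'(y)-B_j)d'\rangle .$$
By Lemma 2.3(iii), $D(\tilde P,P_j)\le(\psi_j'-\psi)/\mu\le1$. Also $D(\tilde Q,\tilde P)\le\tau\le1/4$. Lemma 2.2(i) then gives
$$\|h\|_{\tilde P}\le2\|h\|_{P_j},\qquad\|h\|_{\tilde P}\le2\|h\|_{\tilde Q}\qquad(h\in\mathbb R^m).$$
By Lemma 2.1 and (7), $\|F'(y)-J_j\|_{\tilde Q}^2\le2L\beta+L\mu$. Hence, for $d'\in\{d,d^+\}$,
$$\|(F'(y)-B_j)d'\|_{\tilde P}\le2r\sqrt{2L\beta+L\mu}+2r\sqrt{L\mu}\le4r\sqrt{L(\beta+\mu)}.$$
For $Q'\in\mathcal T$ we have $(\tilde Q'-\tilde P)e=(1-\gamma)(Q'e-p)$. Since $\tau\le1/4$ and $\gamma\le1/6$, Lemma 2.2(ii) gives $|\langle Q'e-p,h\rangle|\le3\sqrt\tau\|h\|_{\tilde P}$. Thus, for $d'\in\{d,d^+\}$ and $Q'\in\mathcal T$,
$$|M^*(d',Q')-M(d',Q')|\le12\alpha r\sqrt{L\tau(\beta+\mu)}\le\frac{\tau(\beta+\mu)}2+72L\alpha^2r^2. \tag{8}$$

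The saddle property gives $M(d,Q^+)\le M(d^+,Q)$. Using Lemma 2.3(i), then (2), and then (8) twice, we obtain
$$\begin{aligned}\psi-\tau\mu\le\psi(X^+)&\le g(y+\alpha d,Q^+)\le M^*(d,Q^+)+\tfrac12L\alpha^2r^2\\&\le M^*(d^+,Q)+\tau(\beta+\mu)+145L\alpha^2r^2 .\end{aligned} \tag{9}$$

Consider the affine function $\ell(v):=g(y,Q)+\langle\nabla f_w(y),v-y\rangle$. By Lemma 2.3(ii),
$$\ell(x_X)\le g(x_X,Q)\le\psi,\qquad\ell(a^j)=g(a^j,Q)-\beta\le\psi_j-\beta\le\psi+\mu-\beta .$$
By (3) and $z^+\in H$, we also have $\ell(z^+)\le0$. Since $y+\alpha d^+=(1-\alpha-\tau)x_X+\tau a^j+\alpha z^+$,
$$M^*(d^+,Q)=\ell(y+\alpha d^+)\le(1-\alpha)\psi+\tau\mu-\tau\beta .$$
Substituting in (9), the terms in $\beta$ cancel, and (4) yields
$$\alpha\psi\le3\tau\mu+145L\alpha^2r^2\le\alpha\Delta/4 .$$
This contradicts $\psi>\Delta/4$. □

**Lemma 4.4** *A stage contains at most $162\,b^2n$ null iterations.*

*Proof* For each opened epoch $l\ge1$, put $E_l:=J_l-J_{\pi(l)}-A_l$, and let $\Sigma:=\sum_l\|E_l\|_{P_l}^2$. Initially $\Sigma=0$. By Lemma 4.2, all the openings together increase $\Sigma$ by at most $9L\mu bn$. It is therefore enough to show that each null iteration decreases $\Sigma$ by at least $L\mu/(18b)$.

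By (5),
$$J_l-B_l=E_l+T_l(J_{\pi(l)}-B_{\pi(l)}),\qquad J_0-B_0=0 .$$
Recall that $\|T_lh\|_{P_l}\le(1+1/b)\|h\|_{P_{\pi(l)}}$, that $|\Pi(j)|\le b$, and that $(1+1/b)^b<3$. For the vector $u$ of Lemma 4.3, it follows that
$$L\mu<\|(J_j-B_j)u\|_{P_j}^2\le\Big(3\sum_{l\in\Pi(j)}\|E_lu\|_{P_l}\Big)^2\le9b\sum_{l\in\Pi(j)}\|E_lu\|_{P_l}^2 .$$
Let $\{u_i\}$ be the orthonormal basis of $U$ used in Step 4; it has at most two elements. Since $\|E_lu\|_{P_l}^2\le\sum_i\|E_lu_i\|_{P_l}^2$, the quantity
$$\Sigma_U:=\sum_{l\in\Pi(j)}\sum_i\|E_lu_i\|_{P_l}^2$$
exceeds $L\mu/(9b)$ before the correction.

After the correction (6), for every $v\in W$,
$$\langle v,E_lu_i\rangle=\frac{\beta_v(a^{\pi(l)}+tu_i,a^{\pi(l)})-\beta_v(a^l+tu_i,a^l)}t .$$
By (2), this lies in $[-Lt/2,Lt/2]$. Since $P_l\in\mathcal Q$, we get $\|E_lu_i\|_{P_l}^2\le L^2t^2/4=L\mu/(36b^2)$. Hence $\Sigma_U\le L\mu/(18b)$ after the correction.

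The correction changes only the operators $E_l$ with $l\in\Pi(j)$, and leaves them unchanged on $U^\perp$. So $\Sigma$ and $\Sigma_U$ decrease by the same amount, which is at least $L\mu/(18b)$. □

**Lemma 4.5** *A stage terminates after $O(1/\alpha+b^3n)$ oracle calls, with an absolute constant.*

*Proof* Since $z^+\in Z$,
$$\|z^+-x^0\|^2\ge\|z-x^0\|^2+\|z^+-z\|^2 .$$
By Lemma 4.1, at most $R^2/r^2=1/\alpha$ iterations have $\|z^+-z\|>r$. Every iteration starts with $\psi(X)\in(\Delta/4,\Delta]$, so at most $18/\alpha+1$ iterations decrease $\psi(X)$ by more than $\tau\mu=\alpha\Delta/24$. All other completed iterations are null, and Lemma 4.4 bounds their number. At most one iteration is interrupted by a report.

Each iteration makes three calls, and a correction makes at most $3(b+1)$ more. By Lemma 4.2, the start of the stage and all executions of Step 1 together make at most $m+n+1+2b^3n$ calls. Since $m\le n$, the result follows. □

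We can now prove the main result.

**Theorem 4.1** *Let $K\subset\mathbb R^m$ be any proper cone, assume* (H)*, and let $R>0$ and $0<\varepsilon\le LR^2$. Algorithm B stops after at most*
$$c\Big(\sqrt{LR^2/\varepsilon}+m\ln^5(8m)\Big)$$
*oracle calls, where $c$ is an absolute constant. It either reports correctly that $\rho>R$ or returns an $\varepsilon$-solution $x_\varepsilon$. If $\rho\le R$, the second case occurs,*
$$\|x_\varepsilon-x^0\|\le\rho+R\Big(\frac\varepsilon{LR^2}\Big)^{1/8}, \tag{10}$$
*and $x_\varepsilon$ converges strongly to $P_{S^*}(x^0)$ as $\varepsilon\to0$.*

*Proof* The stages use the levels $\Delta=2^{-k}LR^2>\varepsilon$ with $k\ge1$. There are at most $2\log_2N$ of them, and the sum of $(\varepsilon/\Delta)^{1/4}$ over them is less than $7$. By Lemma 4.5, the total number of calls is
$$O\big(m+N+b^3n\ln N\big)=O\big(N+m\ln^5(8mN)\big).$$
Now $\ln(8mN)\le2\ln(8m)+\max\{0,\ln(N/m)\}$, and $m\max\{0,\ln(N/m)\}^5=O(N)$. This gives the stated bound. The two alternatives and (10) follow from Lemma 4.1 and Proposition 4.1.

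Let $\rho\le R$, put $x^*=P_{S^*}(x^0)$, and take $\varepsilon_k\to0$. The sequence $\{x_{\varepsilon_k}\}$ is bounded, $C$ is weakly closed, and $\varphi$ is weakly lower semicontinuous. By (10), every weak cluster point lies in $S^*\cap B[x^0,\rho]=\{x^*\}$. Hence $x_{\varepsilon_k}$ converges weakly to $x^*$. Using (10) again,
$$\limsup_k\|x_{\varepsilon_k}-x^*\|^2=\limsup_k\big(\|x_{\varepsilon_k}-x^0\|^2-2\langle x_{\varepsilon_k}-x^0,x^*-x^0\rangle+\rho^2\big)\le0 .$$
□

The final section of [2] asks about more general problems. Convex programs with a conic constraint can be treated by bisection, still without a constraint qualification.

**Corollary 4.1** *In the setting of Theorem 4.1, let $C\subseteq B[x^0,R]$ and $S^*\ne\emptyset$. Let $f:\mathcal H\to\mathbb R$ be convex with $L$-Lipschitz gradient, and suppose that $f^*:=\min_{S^*}f$ lies in a known interval of length $\Lambda\ge\varepsilon$. Then a point $x\in C$ with $F(x)\preceq\varepsilon e$ and $f(x)\le f^*+2\varepsilon$ can be found with*
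$$O\Big(\big(\sqrt{LR^2/\varepsilon}+m\ln^5(8m)\big)\ln(2\Lambda/\varepsilon)\Big)$$
*oracle calls for the map $(f,F)$.*

*Proof* For $s\in\mathbb R$, the map $(f-s,F)$ satisfies (H) for the cone $\mathbb R_+\times K$ and the vector $(1,e)$. Applied to it, Algorithm B either proves that $s<f^*$ or returns an $\varepsilon$-solution $x$ of (1) with $f(x)\le s+\varepsilon$.

Run it first at the right endpoint of the interval, where it must return a point. Then bisect, moving the left endpoint after a report and the right endpoint otherwise. The left endpoint never exceeds $f^*$, and after $\lceil\log_2(\Lambda/\varepsilon)\rceil$ steps the interval has length at most $\varepsilon$. The last point returned has the required properties. □

It remains to show that both terms in Theorem 4.1 are needed, whatever the cone. The proof is the resisting oracle argument of [19]. For its two-sided form in matrix games, see [20].

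**Theorem 4.2** *Let $\mathcal H$ be infinite-dimensional, $C=\mathcal H$ and $x^0=0$. Fix any proper cone $K\subset\mathbb R^m$, $e\in\operatorname{int}K$, and $L,R,\varepsilon>0$. Suppose that a deterministic method returns an $\varepsilon$-solution for every $F$ that satisfies* (H) *and $\rho\le R$. Then, for some such $F$, its number of calls is at least*
$$\max\Big\{\sqrt{\frac{LR^2}{8\varepsilon}},\ \frac m2\Big\}-1 .$$

*Proof* Let $k$ be a positive integer smaller than the maximum above. Suppose that the method always makes at most $k-1$ calls. We may assume that it makes exactly $k-1$, at $(x^1,w^1),\dots,(x^{k-1},w^{k-1})$. Denote its output by $x^k$, and let $w^k\in W$ be arbitrary.

Given orthonormal vectors $v_1,\dots,v_k\in\mathcal H$, define an affine map $q:\mathcal H\to\mathbb R^k$ by
$$q_1(x):=\langle v_1,x\rangle-R/\sqrt k,\qquad q_i(x):=\langle v_i-v_{i-1},x\rangle\quad(2\le i\le k).$$
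Its linear part has norm at most $2$, and it vanishes at the point $Rk^{-1/2}\sum_iv_i$, whose norm is $R$. If $\langle v_k,x\rangle=0$, then $\sum_iq_i(x)=-R/\sqrt k$, and so $\|q(x)\|\ge R/k$.

We choose $v_j$ after $x^j$ is known, orthogonal to $x^1,\dots,x^j$ and to the earlier $v_i$. Then $q_i(x^j)=0$ for $i>j$, and $\|q(x^k)\|\ge R/k$.

If $k^2<LR^2/(8\varepsilon)$, take $F=\frac L8\|q\|^2e$. This map satisfies (H) and $\rho\le R$. Both $F(x^j)$ and $F'(x^j)$ depend only on $v_1,\dots,v_j$, so the recursive choice is consistent. But $\varphi(x^k)\ge LR^2/(8k^2)>\varepsilon$, a contradiction.

Otherwise $2k<m$. Fix $w^0\in W\cap\operatorname{int}K^*$. No nonzero vector orthogonal to $w^0$ lies in $-K$. By compactness, there is $\eta>0$ such that $\max_{w\in W}\langle w,h\rangle\ge\eta\|h\|$ for all $h\perp w^0$. Fix $\Gamma>k\varepsilon/(\eta R)$ and take
$$F(x)=\Gamma\sum_{i=1}^kq_i(x)h_i .$$
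Here $h_j\in\mathbb R^m$ is a unit vector, chosen after $w^j$ is known, orthogonal to $w^0,\dots,w^j$ and to $h_1,\dots,h_{j-1}$. These are $2j<m$ linear conditions, so $h_j$ exists. The map $F$ is affine, hence satisfies (H), and $\rho\le R$. For $i>j$ we have $q_i(x^j)=0$ and $\langle h_i,w^j\rangle=0$. Thus the answer to call $j$ depends only on the $v_i$ and $h_i$ with $i\le j$, and the choice is again consistent. But $\varphi(x^k)\ge\eta\Gamma R/k>\varepsilon$, a contradiction. □

*Remark 4.1* The first part of the last proof applies even when every call returns the whole derivative. Hence, in the setting of Theorem 4.2 and for $N\ge m\ln^5(8m)$, the deterministic complexity has order exactly $N$ under both oracles. In this range, access to whole derivatives saves at most an absolute constant factor in the worst-case number of calls.

## 5 Final Remarks

For smooth vector convex inequalities, scalarizations with adaptively chosen weights attain the accelerated rate of a single inequality, at an additive cost that is nearly linear in $m$. Neither the shape of the cone nor the size of $F'$ enters the bound. The method does use the whole vector of values $F(x)$. What it avoids is the repeated evaluation of the whole derivative.

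Two examples indicate the scope of Theorem 4.1. The first is the cone of positive semidefinite matrices of order $k$, with $e$ the identity and $m=k(k+1)/2$. The second is the robust inequality
$$F_0(x)+\sum_{i=1}^{m-1}\xi_iF_i(x)\le0\qquad\text{for all }\xi\in\Xi,$$
where $\Xi\subset\mathbb R^{m-1}$ is any compact convex set with nonempty interior. It corresponds to $W=\{1\}\times\Xi$ and $e=(1,0,\dots,0)$. Hypothesis (H) then asks that the left-hand side be convex with $L$-Lipschitz gradient for each $\xi\in\Xi$. The individual $F_i$ need not be convex.

Our bounds concern information rather than arithmetic. When $G$ is a given finite set, $\mathcal Q$ is a polytope with explicitly known generators. For a general cone, $\mathcal Q$ may be hard to describe, and we make no claim about running time. We leave open whether the same number of calls can be achieved with polynomial work per call, and whether the factor $\ln^5(8m)$ can be removed for all proper cones.
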